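# The Price of Separating a Decision Table: A Nearly Tight Round–Communication Trade-off for Reducts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the $N$ objects of a decision table with $t$ condition attributes are divided among several computers. In each round, a computer may send $s$ bits for each object that it holds. We ask how large $s$ must be if a reduct is to be found in $p$ rounds.

We give a randomized algorithm with $s=O(t^{1/p}\log^2(Nt))$. It works for every division of the objects and every $p\le\log_2t$, provided that values have $O(\log(Nt))$ bits.

Our main theorem is a nearly matching lower bound, with no complexity assumption. On binary two-class tables with $N=t$, every bounded-error algorithm needs $s=\Omega(t^{1/p}/p^7)$ for a certain division among $p+1$ computers. With $k$ computers holding equal shares, it needs $s=\Omega(k^{1/p}/p^7)$. The algorithm is free to return any reduct. Hence, for $N=t$ and $k=t^{\Omega(1)}$ equal shares, $\Theta(\log t/\log\log t)$ rounds are necessary and sufficient to make $s$ polylogarithmic.

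We also discuss scans over rows, tolerance relations and missing values.

## 1. Introduction

A decision table describes objects by condition attributes and assigns each object a decision. A *reduct* is an irreducible set of condition attributes that tells objects with different decisions apart as well as the full set does. Finding one is a basic task of rough set theory (Skowron & Rauszer, 1992; Hoa & Son, 1996).

The algorithm TWI-SQUEEZE of He (2004) finds a reduct in two sweeps over the columns. Section 3 of that paper proposes to spread the objects over several computers, with one further computer combining their reports. It notes that a completely free division of the objects has a price, but gives no bound on the number or size of the exchanges. In this paper we determine that price, up to polylogarithmic factors, for square tables.

Earlier work falls into two classes.

The first builds distributed systems for attribute reduction and dependency discovery (Zhang, Li & Pan, 2016; Saxena, Golab & Ilyas, 2019). We know of no result in this class that bounds the rounds needed by all algorithms.

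The second studies rounds for other problems. A reduct is a minimal hitting set of the discernibility matrix, so its complement is a maximal independent set of a hypergraph. Karp, Upfal and Wigderson (1988) find such a set in $O(\sqrt t)$ rounds of independence tests. For maximal independent sets of graphs, $\Omega(\log\log n)$ bounds are known for rounds (Assadi, Kol & Zhang, 2022) and for semi-streaming passes (Assadi, Konrad, Naidu & Sundaresan, 2024). Braverman and Oshman (2017) prove an $\Omega(\log n/\log\log n)$ round bound for welfare maximization.

The graph bounds do not carry over directly, because an object representing a graph edge can be sent whole in $O(\log t)$ bits. A further difficulty is that a table usually has very many reducts, and an algorithm may look for a convenient one. We build tables in which *every* reduct reveals the result of a long chain of set disjointness tests. We then show that each round can resolve only one link of the chain.

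Section 2 gives the model and the algorithm. Section 3 gives the lower bound. Section 4 treats other settings, Section 5 compares methods, and Section 6 concludes. Appendix A proves the soundness of the algorithm, and Appendix B proves the main lemma.

## 2. Squeeze a Reduct from a Separated Table

The condition attributes are $C=\{1,\dots,t\}$, and $x_a$ is the value of object $x$ under attribute $a$. We assume $N,t\ge2$, and that values and decisions are integers of $O(\log(Nt))$ bits.

**Definition 1:** A set $R\subseteq C$ *demarcates* two objects if they differ under some attribute of $R$. It is a *super reduct* if it demarcates every pair with different decisions that $C$ demarcates. A *reduct* is an inclusion-minimal super reduct.

**Definition 2:** In a *$p$-round protocol of rate $s$*, where $s$ is a positive integer, each object is held by one computer. In each round all computers write simultaneously on a shared board. A computer holding $n$ objects writes $sn$ bits, which may depend on its objects, on the earlier rounds and on public coins. The output is computed from the final board and the coins.

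Thus a coordinator may read everything and reply free of charge. Local computation is not limited.

### 2.1 The Basic Idea

Let $F$ be the attributes already kept, and $Z$ the undecided ones. Set aside a random $1/\kappa$ fraction $Z'$ of $Z$. A pair that differs in many attributes of $Z$ is almost surely demarcated by $Z'$, and can be ignored for now. The other pairs differ in only about $\kappa\ln N$ attributes of $Z$, so short linear sketches reveal their differences. One round therefore decides all of $Z\setminus Z'$.

Processing a random order in batches is a known method for maximal independent sets (Karp et al., 1988; Ahn et al., 2015). The sketches are Reed–Solomon syndromes.

### 2.2 Algorithm SKETCH-SQUEEZE

Put $\kappa=t^{1/p}$ and $w=\lceil6\kappa\ln(Nt)\rceil$. Fix a prime $q$ of $O(\log(Nt))$ bits that exceeds $(Nt)^4$ and all values. Sums are taken in $\mathbb F_q$.

Start with $F=\emptyset$ and $Z=C$. In round $i=1,\dots,p$, do the following.

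**Step 1.** The coordinator forms $Z'$ by taking each element of $Z$ independently with probability $1/\kappa$. If $i=p$, it takes $Z'=\emptyset$ instead. It draws a uniform $\rho\in\mathbb F_q$ and announces $F$, $Z'$ and $\rho$. Let $B=Z\setminus Z'$.

**Step 2.** For each object $x$, its computer sends the decision of $x$, the fingerprint $\sum_{a\in F\cup Z'}x_a\rho^a$, and the sums $\sum_{a\in B}x_aa^j$ for $0\le j<2w$.

**Step 3.** The coordinator groups the objects by fingerprint and picks a representative $y$ in each group. For each $x$ in the group, it recovers $(x_a-y_a)_{a\in B}$ from the differences of the sums, as a vector with at most $w$ nonzero entries.

**Step 4.** It examines the attributes $a\in B$ in turn. It deletes $a$ from $B$ unless some group contains two objects with different decisions that differ, within the current $B$, under $a$ alone.

**Step 5.** It sets $F\leftarrow F\cup B$ and $Z\leftarrow Z'$.

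The output is $F$.

### 2.3 Complexity of the Algorithm

**Theorem 1:** For $1\le p\le\log_2t$ and every division of the objects, SKETCH-SQUEEZE is a $p$-round protocol of rate $O(t^{1/p}\log^2(Nt))$. It runs in polynomial time and outputs a reduct with probability at least $1-1/(Nt)$.

The rate is that of $2w+2$ field elements per object. The rest is proved in Appendix A.

## 3. The Price of Separation

**Theorem 2:** There is an absolute constant $c>0$ with the following property. Suppose a $p$-round protocol of rate $s$ outputs a reduct, with probability at least $2/3$, on every consistent table with $N=t$, binary attributes and two decisions.

(a) If $k$ computers hold $m=N/k$ objects each, then $s\ge c\,k^{1/p}/p^7$.

(b) For a suitable choice of the shares of $p+1$ computers, $s\ge c\,t^{1/p}/p^7$.

**Corollary 1:** Let $N=t$, and let $k=t^{\Omega(1)}$ computers hold equal shares. Rate $O(\log^3t)$ is achievable in $O(\log t/\log\log t)$ rounds. Every polylogarithmic rate requires $\Omega(\log t/\log\log t)$ rounds.

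**Proof:** Take $p=\lceil\log_2t/\log_2\log_2t\rceil$ in Theorem 1, and take logarithms in Theorem 2(a). ■

### 3.1 The Table of a Forest

Consider a forest of complete $K$-ary trees, with leaves at level 0. Every node has a *status*, live or dead. Every node other than a root is also *marked* or unmarked. Leaves may have either status. An internal node is dead exactly when it has a child that is both marked and live.

For a node $v$, define

$$\mathrm{body}(v)=\{v\}\cup\bigcup_{u\text{ dead child of }v}\mathrm{body}(u),\qquad e(v)=\{v\}\cup\bigcup_{u\text{ marked child of }v}\mathrm{body}(u).$$

The table has one attribute and one object for each node. The object of a dead leaf is the zero vector, with decision 0. The object of any other node $v$ is the indicator vector of $e(v)$, with decision 1. This table is consistent.

For a small example, let a root $r$ have a live leaf $u$ and a dead leaf $v$. If only $v$ is marked, then $r$ is live and the reducts are $\{u,r\}$ and $\{u,v\}$. If both leaves are marked, then $r$ is dead and the only reduct is $\{u\}$.

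**Proposition 1:** If some leaf is dead, then every reduct has exactly as many attributes in each tree as that tree has live nodes.

**Proof:** A super reduct is a set that meets $e(v)$ for every object $v$ with decision 1.

If $v$ is live, its marked children are dead, so $e(v)\subseteq\mathrm{body}(v)$. A node lies in the body of a live node $v$ only if $v$ is its nearest live ancestor, itself included. So the sets $e(v)$ of the live nodes are pairwise disjoint.

A dead internal node $v$ has a marked live child $u$. Then $e(v)\supseteq\mathrm{body}(u)\supseteq e(u)$, so $v$ adds no requirement. Hence a reduct consists of one attribute from $e(v)$ for each live $v$. ■

**Remark 1:** The object of a node at level $i\ge1$ depends only on marks at level $i-1$ and on statuses at levels at most $i-2$. It can be written down without knowing the statuses of the node's children.

### 3.2 A Random Forest Hides Its Roots

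Let $K\ge4p$, and put

$$\theta=\frac1{2p},\qquad\lambda=\frac1{1+\theta},\qquad L=\lfloor\theta K\rfloor .$$

**Definition 3:** The distribution $\mu_0$ gives a single node, live with probability $\lambda$. A tree from $\mu_d$, for $d\ge1$, is drawn as follows.

1. Choose uniformly a set $S$ of $L$ children of the root, and one further child $J\notin S$.
2. Draw the subtrees of the children independently. Use $\mu_{d-1}$ conditioned on a dead root for children in $S$. Use $\mu_{d-1}$ for the other children, which we call *free*.
3. Mark each child in $S\cup\{J\}$ independently with probability $\theta$. Leave the others unmarked.

The tree records statuses and marks. It does not record $S$ or $J$.

The root is dead exactly when $J$ is live and marked. Since $1-\lambda\theta=\lambda$, the root is live with probability $\lambda$ at every height. Each step is a biased form of the hard distribution for set disjointness (Razborov, 1992).

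**Definition 4:** In the *game of height $d$*, we draw $n$ independent trees from $\mu_d$. Player 0 knows the statuses of the leaves. Player $i$, for $1\le i\le d$, knows all marks at level $i-1$ and all statuses at levels at most $i-2$. The players write on a board in $d$ simultaneous rounds.

A *helper*, who knows the whole forest, may write at the start and after each round. All strategies are deterministic, and message lengths are fixed beforehand.

For $1\le g\le n$, the *view* $V_g$ consists of the final board, all statuses below level $d$, and the statuses of roots $1,\dots,g-1$. The *advantage* is the average over $g$ of the total variation distance between the law of $V_g$ given that root $g$ is live and its law given that root $g$ is dead.

**Lemma 1 (hiding):** Let $X\ge1$, $\eta=8X/K\le1$ and $0\le d\le p$. Suppose that each player $i\ge1$ writes at most $2X(1-\theta)^dnK^{d-i}$ bits in all, and the helper at most $\eta n$. Then the advantage is at most

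$$\varepsilon_d=c_0(d+1)(1-\theta)^{-d}p^2\sqrt\eta ,$$

where $c_0$ is an absolute constant.

The proof is in Appendix B. The helper makes induction possible: the top player knows much about the lower levels, but writes very little compared with their size. The essential point is that the advantage inherited from below is multiplied by only $1+O(1/p)$ at each level. A constant factor per level would not give Corollary 1.

### 3.3 Proof of Theorem 2

For (b), put $k=t$ and $m=1$. In both cases let $K=\lfloor(k/2)^{1/p}\rfloor$. If $K<4p$, then $k^{1/p}\le8p$ and the claim follows from $s\ge1$. Otherwise $K\ge k^{1/p}/4$. Put $X=ps$ and $\eta=8ps/K$. The claim is immediate if $\eta>1$, so assume $\eta\le1$.

Draw $m$ trees from $\mu_p$ and form their table. It has at most $2mK^p\le N$ objects and attributes. It has a dead leaf because $L\ge1$. Pad it to size $N\times N$ with zero columns and copies of the zero object.

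In (b), computer $i$ holds the objects of level $i$, and computer 0 also holds the padding. In (a), split each level and the padding into shares of $m$ objects. This is possible because all their sizes are multiples of $m$.

By Remark 1, player $i$ can simulate all the computers of level $i$. For $i\ge1$ it writes $XmK^{p-i}$ bits. This is within the allowance of Lemma 1, since $(1-\theta)^p\ge1/2$. The helper is silent.

Declare root $g$ live if the output has more attributes in tree $g$ than that tree has live nodes below its root. Once the coins are fixed, this test is a function of $V_g$. By Proposition 1, it is correct with probability at least $2/3$ on every forest in the support. So for some fixed coins the advantage is at least $1/3$. Lemma 1 gives

$$\frac13\le\varepsilon_p\le4c_0p^3\sqrt{8ps/K},$$

and hence $s=\Omega(K/p^7)$. ■

## 4. Further Discussions

### 4.1 Non-decision Tables and Hitting Sets

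Theorem 1 applies to non-decision tables if all objects are treated as having different decisions.

The lower bound also carries over, with non-binary values. In the object of each node $v$, replace every 1 by a nonzero name for $v$. Two nonzero objects $u,v$ then differ exactly on $e(u)\cup e(v)$, so their demarcation adds no requirement. This is the usual correspondence between keys and hitting sets; see Bläsius, Friedrich and Schirneck (2021).

Both theorems also hold for minimal hitting sets, and so for maximal independent sets, of a hypergraph whose edges are divided among the computers.

### 4.2 Scanning by Rows

A single computer can carry out each round in one scan of the rows. Hence $p\le\log_2t$ row scans and $O(Nt^{1/p}\log^2(Nt)+t)$ bits of memory suffice to find a reduct, with the error probability of Theorem 1.

Theorem 2 charges each computer according to its own share. It does not bound the total memory of an algorithm that makes several scans.

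### 4.3 Tolerance by Hamming Distance

He (2004) conjectures that the framework of that paper adapts to reasonable tolerance relations. Its example demarcates two objects only when they differ in at least $h$ attributes. Read Definition 1 with this meaning.

**Proposition 2:** For this relation, Theorem 1 holds with rate $O\big(t^{1/p}(h+\log(Nt))\log(Nt)\big)$.

**Proof:** Take $w=\lceil48\kappa(h+\ln(Nt))\rceil$, and compute both the sums and the fingerprint over $F\cup Z$. For each pair, decode a candidate difference and check it against the fingerprints. The candidate does not depend on $\rho$, so a wrong one passes with probability at most $t/q$. Thus the coordinator learns the differences of all pairs at distance at most $w$ on $F\cup Z$.

Before the last round, any other pair has at least $h$ differences in $F\cup Z'$, except with probability $(Nt)^{-6}$ by the Chernoff bound. In the last round the same holds whenever $|Z|\le w-h$, which fails with probability at most $(Nt)^{-6}$.

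Delete $a\in B$ unless some decoded pair with different decisions has exactly $h$ differences in the current set, one of them under $a$. The invariants and the union bound are as in Appendix A. ■

### 4.4 Incomplete Tables and Other Limits

Missing values behave differently. Let the value $*$ be indiscernible from both 0 and 1.

**Proposition 3:** Let $N=3t$, and let two computers share the objects. Randomized algorithms may err with probability $1/3$. The first three bounds are on the total communication needed to find a reduct, with any number of rounds.

(a) A deterministic protocol needs $\Omega(Nt)$ bits.

(b) A randomized protocol needs $\Omega(N)$ bits.

(c) With missing values, a randomized protocol needs $\Omega(Nt)$ bits.

(d) A randomized algorithm making one row scan needs $\Omega(Nt)$ bits of memory.

**Proof:** Use $\lceil\log_2(t+1)\rceil$ identifier attributes, a flag, an attribute $z$, and $n=t-O(\log t)$ data attributes. For $1\le i\le n$, each computer holds an object with identifier $i$ and flag 1. The first computer's object has data $x^i$, $z=0$ and decision 0. The second's has data $y^i$, $z=1$ and decision 1.

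The second computer also holds the zero vector with decision 0, and, for each attribute except $z$, its unit vector with decision 1. Pad with copies of the zero object. The unit vectors force their attributes into the reduct. The reduct contains $z$ exactly when, for some $i$, the data do not demarcate $x^i$ from $y^i$.

For (a), the matrix of the predicate "$x^i\ne y^i$ for all $i$" is a tensor power of the $2^n\times2^n$ inequality matrix. It has full rank $2^{n^2}$, and the rank bound applies.

For (b), encode two subsets of $\{1,\dots,n\}$ so that $x^i=y^i$ exactly when $i$ lies in both. Set disjointness needs $\Omega(n)$ bits (Razborov, 1992).

For (c), take $x^i\in\{0,*\}^n$ and $y^i\in\{1,*\}^n$. The reduct reveals $\bigwedge_i\bigvee_j(x^i_j=0\wedge y^i_j=1)$. This is the tribes function, which needs $\Omega(n^2)$ bits (Jayram, Kumar & Sivakumar, 2003).

For (d), let the second computer choose $i$ and $j$. It keeps only its object $i$, with zero data, the zero vector, and the unit vectors for the identifier, the flag and data attribute $j$. These attributes form the unique reduct if $x^i_j=1$, and are not a super reduct otherwise. Recovering an arbitrary one of $n^2$ bits from a single message needs $\Omega(n^2)$ bits (Kremer, Nisan & Ron, 1999). ■

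## 5. Comparison of Methods

The table below is for binary tables with $N=t$, in the worst case over divisions of the objects.

| Method | Rounds | Bits per object per round |
|---|---|---|
| Send the table, then run TWI-SQUEEZE | $1$ | $O(t)$ |
| Backward elimination with fingerprints | $O(t)$ | $O(\log t)$ |
| SKETCH-SQUEEZE | $p\le\log_2t$ | $O(t^{1/p}\log^2t)$ |
| Any bounded-error protocol | $p$ | $\Omega(t^{1/p}/p^7)$ |

Each of the first two methods sends, in total, at least as many bits as the table has cells. With $\lfloor\log_2t\rfloor$ rounds, SKETCH-SQUEEZE sends $O(\log^3t)$ bits per object in total.

## 6. Conclusions

For square tables with freely divided objects, finding a reduct in $p$ rounds costs $t^{1/p}$ bits per object, up to polylogarithmic factors. No fixed number of rounds makes this cost polylogarithmic, although two sweeps over the columns suffice on one computer. A small Hamming tolerance costs little more. With missing values, no number of rounds saves more than a constant factor over sending the table.

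Two questions remain open. One is the exact polylogarithmic factor. The other is whether fewer rounds suffice when only the total communication, or the total memory of a scanning algorithm, is limited.

## Appendix A: Soundness of SKETCH-SQUEEZE

Three events can spoil a run.

1. Two objects differ on $F\cup Z'$ but have equal fingerprints. A nonzero polynomial of degree at most $t$ has at most $t$ roots. So the probability is at most $t/q$ for each pair and round.
2. In a round $i<p$, two objects differ in more than $w$ attributes of $Z$ but agree on $Z'$. The probability is at most $e^{-w/\kappa}\le(Nt)^{-6}$ for each pair and round.
3. In round $p$ we have $|Z|>w$. Here $|Z|$ is binomial with mean $\kappa$. So the probability is at most $(e\kappa/w)^w\le e^{-w}\le(Nt)^{-6}$.

Their total probability is at most $3/(Nt)^2\le1/(Nt)$. Assume that none occurs.

The groups are then the equivalence classes of $F\cup Z'$, and two objects in a group differ in at most $w$ attributes of $B$. Any $2w$ or fewer columns of the Vandermonde matrix $(a^j)$ are independent. So the vector sought in Step 3 is unique. Syndrome decoding finds it in polynomial time, using $O(w)$ field elements of workspace. The coordinator therefore knows exactly where any two objects of a group differ on $B$.

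Two invariants hold after each round:

- $F\cup Z$ is a super reduct.
- For each $a\in F$, some pair with different decisions differs, within $F\cup Z$, under $a$ alone.

Indeed, pairs in different groups are demarcated by $F\cup Z'$. Within a group, Step 4 never deletes the last attribute that demarcates a pair with different decisions. This gives the first invariant. Each attribute kept in Step 4 has a witnessing pair, and deleting other attributes preserves that witness. This gives the second.

At the end $Z=\emptyset$, so $F$ is a reduct. ■

## Appendix B: Proof of the Hiding Lemma

The information arguments build on Razborov (1992) and on Bar-Yossef, Jayram, Kumar and Sivakumar (2004).

Write $\Delta$ for total variation distance. Information is in nats, so $b$ bits carry at most $b$ units. Suppose a bit $\xi$ takes each value with probability at least $u$ and is independent of $Q$. Pinsker's inequality gives

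$$\Delta\big((V,Q)\mid\xi=0\,;\ (V,Q)\mid\xi=1\big)\le\sqrt{I(\xi;V\mid Q)/u}.\tag{1}$$

We also use $\lambda\ge1-\lambda\ge1/(3p)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of $c_0$.

The proof is by induction on $d$. For $d=0$ only the helper writes. The statuses are independent, so by the chain rule the information between status $g$ and $V_g$ is at most $\eta$ on average. By (1) and concavity, the advantage is at most $\sqrt{3p\eta}$.

Now let $d\ge1$. We use the following variables.

- $H$ is the list of the hidden choices $(S_g,J_g)$ at the $n$ roots.
- $M_g$ is the vector of marks of the children of root $g$, and $M=(M_1,\dots,M_n)$.
- $Y$ is the list of all subtrees rooted at level $d-1$, without the marks $M$.
- $T$ consists of all statuses at levels at most $d-2$, together with the board, omitting the round-$d$ messages of players $0,\dots,d-1$.
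- $W_g=(T,H,M_{<g},A_{<g})$, where $A_{<g}$ lists the statuses of the children of roots $1,\dots,g-1$.

The pair $(Y,M)$ determines the forest, and hence $T$. Given $H$, the variables $Y,M_1,\dots,M_n$ are independent. The view $V_g$ is a function of $(W_g,Y)$.

For the root $g$ under discussion, let $\alpha$ indicate that $J_g$ is live, and let $\beta$ indicate that it is marked. These bits are independent, with means $\lambda$ and $\theta$. Let $P_{ab}$ be the law of $(W_g,Y)$ given $\alpha=a$ and $\beta=b$. Let $\bar P_{ab}$ be its marginal on $W_g$.

**Step 1. The status of an unmarked child is hidden.** Put $\gamma_g=\Delta(\bar P_{10},\bar P_{00})$. We claim that

$$\operatorname{avg}_g\gamma_g\le\varepsilon_{d-1}/(1-\theta).\tag{2}$$

Let $\Gamma$ consist of all the sets $S_g$, the subtrees of their members, and $M$. Fix $\Gamma$. The free children carry $n'=n(K-L)\ge(1-\theta)Kn$ independent trees from $\mu_{d-1}$. Order them by their parents.

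On these trees, the first $d-1$ rounds of players $0,\dots,d-1$ form a game of height $d-1$. Its helper writes all the messages of player $d$ and of the old helper, including their final ones. It can compute them because it knows the forest.

The new helper writes at most $\eta n+2Xn\le3Xn\le\eta n'$ bits. Player $i\ge1$ writes at most $2X(1-\theta)^{d-1}n'K^{d-1-i}$ bits. So the induction hypothesis applies. Let $\gamma(\Gamma,v)$ be the distance between the live and dead laws of the view of a free child $v$ in this game. For every $\Gamma$, its average over $v$ is at most $\varepsilon_{d-1}$.

Conditioning further on $H$ does not change the law of the free trees. In particular, $\alpha$ is independent of $(\Gamma,H)$. Given $(\Gamma,H)$, the view of $J_g$ determines $W_g$. Hence

$$\gamma_g\le\mathbb E[\gamma(\Gamma,J_g)\mid\beta=0].$$

The event $\beta=0$ says that no free child of $g$ is marked. It is determined by $\Gamma$ and has probability $1-\theta$. Given any $\Gamma$ in this event, $J_g$ is uniform among the free children of $g$. Averaging over $g$ proves (2).

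**Step 2. The mark of a dead child is hidden.** Put $\delta_g=\Delta(\bar P_{00},\bar P_{01})$. Given $Y$, the variable $T$ is determined by the messages of player $d$ and the helper. So

$$\sum_gI(M_g;T\mid Y,H,M_{<g})\le3Xn.\tag{3}$$

Condition on $\alpha=0$. This event is determined by $(Y,H)$ and has probability $1-\lambda$. Obtain $H'$ from $H$ by replacing $(S_g,J_g)$ with the set $S_g\cup\{J_g\}$.

All $L+1$ members of this set now have independent dead subtrees of the same law, and independent marks of the same law. Therefore, given $H'$, the child $J_g$ is uniform in the set and independent of $(Y,M,T)$. Information about independent bits is superadditive, so

$$I(\beta;T\mid Y,H,M_{<g},\alpha=0)\le\frac{I(M_g;T\mid Y,H,M_{<g},\alpha=0)}{L+1}.$$

By (3) and $L+1\ge\theta K$, the average of the left side is at most $3X/((1-\lambda)\theta K)=O(p^2\eta)$. The bit $\beta$ is independent of $(Y,H,M_{<g})$, and these variables together with $T$ determine $W_g$. Applying (1) with $u=\theta$ gives

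$$\operatorname{avg}_g\delta_g=O(p^{3/2}\sqrt\eta).\tag{4}$$

**Step 3. Marks and subtrees stay nearly independent.** We start from $I(M;Y\mid H)=0$ and reveal $T$ piece by piece. The statuses come first, and then the messages in order.

Each piece not written by the helper is a function of the earlier pieces and just one of $M$ and $Y$. Revealing it cannot increase the conditional information between $M$ and $Y$. Each bit of the helper increases it by at most 1. Thus $I(M;Y\mid T,H)\le\eta n$.

Put $\iota_g=I(\beta;Y\mid W_g)$. Since $A_{<g}$ is a function of $Y$, we have $\iota_g\le I(M_g;Y\mid T,H,M_{<g})$. By the chain rule,

$$\operatorname{avg}_g\iota_g\le\eta.\tag{5}$$

**Step 4. The mark of a live child is hidden.** Define

$$f_b(\omega)=\frac{\Pr[\beta=b\mid W_g=\omega]}{\Pr[\beta=b]},\qquad r_a(\omega)=\Pr[W_g=\omega\mid\alpha=a],$$

$$\tilde P_{ab}(\omega,y)=f_b(\omega)\Pr[W_g=\omega,\ Y=y\mid\alpha=a].$$

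By Pinsker's inequality, making $\beta$ and $Y$ independent given $W_g$ changes their joint law with $W_g$ by at most $\sqrt{2\iota_g}$ in the $\ell_1$ norm. The bit $\alpha$ is a function of $(W_g,Y)$, and each value of $(\alpha,\beta)$ has probability at least $1/(6p^2)$. Hence, for all $a$ and $b$,

$$\|P_{ab}-\tilde P_{ab}\|_1\le\tau_g:=6p^2\sqrt{2\iota_g}.$$

The marginal of $\tilde P_{ab}$ on $\omega$ is $f_br_a$. Since $(f_0-f_1)^+\le f_0$,

$$\sum_{\omega,y}(\tilde P_{10}-\tilde P_{11})^+=\sum_\omega(f_0-f_1)^+r_1\le\sum_\omega(f_0-f_1)^+r_0+\sum_\omega f_0\,(r_1-r_0)^+ .$$

The left side is at least $\Delta(P_{10},P_{11})-2\tau_g$. The two sums on the right are at most $\delta_g+2\tau_g$ and $\gamma_g+2\tau_g$. So

$$\Delta(P_{10},P_{11})\le\gamma_g+\delta_g+6\tau_g.\tag{6}$$

**Step 5. The three live cases look alike.** Root $g$ is dead exactly when $(\alpha,\beta)=(1,1)$.

In each of the other three cases, no child is both live and marked. The numbers of live children and of marked children are independent, with laws

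$$\alpha+\mathrm{Bin}(K-L-1,\lambda)\qquad\text{and}\qquad\beta+\mathrm{Bin}(L,\theta).$$

Given these two numbers, tree $g$ has the same law in all three cases. Indeed, the children are arranged uniformly, and their subtrees are independent given their statuses.

A binomial law is unimodal, so its distance from its shift by 1 equals its largest point mass. That mass is $O(1/\sqrt{\text{variance}})$. Both variances are $\Omega(K/p^2)$, since $K\ge4p$. So the three laws of tree $g$ are within $O(p/\sqrt K)=O(p\sqrt\eta)$ of each other.

The other trees are independent of tree $g$, and $V_g$ is a function of the forest. Hence the law of $V_g$ given a live root is within $O(p\sqrt\eta)$ of its law given $(\alpha,\beta)=(1,0)$.

Combining this with (2), (4), (5) and (6), the advantage is at most

$$\frac{\varepsilon_{d-1}}{1-\theta}+O(p^2\sqrt\eta).$$

This is at most $\varepsilon_d$ when $c_0$ is a large enough absolute constant. ■
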